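\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{\bf A Chung-type law for the Bahadur representation of sample quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Let $R_n$ be the remainder in the Bahadur representation of the sample $p$th quantile. For a strictly stationary $\varphi$-mixing sequence with $\sum\varphi^{1/2}(n)<\infty$, whose one- and two-dimensional distributions are regular near the quantile $\xi_p$, we prove that
$$\liminf_{n\to\infty}\frac{(\log\log n)^{3/4}}{n^{1/4}(\log\log\log n)^{3/2}}\max_{k\le n}k|R_k|=\Big(\frac98\Big)^{3/4}\frac{(\pi\kappa v\sigma)^{1/2}}{f(\xi_p)}\quad a.s.$$
Here $f$ is the density, $\sigma^2$ is the long-run variance of the indicators $I(X_i\le\xi_p)$, and $v$ accounts for ties. The universal constant $\kappa$ is the small ball constant of the planar Brownian sheet. We prove that it exists, but do not compute it. We also find the logarithmic asymptotics of the probability that the remainder stays small. Independent observations are included.

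\smallskip
\noindent{\bf Keywords:} Bahadur representation; sample quantiles; mixing sequence; Chung's law; small ball probability; Brownian sheet

\noindent{\it AMS Mathematical Subject Classification:} 62G30, 60F15, 60G15

\section{Introduction}

Let $\{X_n,n\ge1\}$ be random variables with a common distribution function $F$, and let $F_n(x)=n^{-1}\sum_{i=1}^nI(X_i\le x)$. Fix $0<p<1$. The population and sample $p$th quantiles are
$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \xi_{p,n}=\inf\{x:F_n(x)\ge p\}.$$
When $F'(\xi_p)=f(\xi_p)>0$, the representation of Bahadur \cite{bahadur} reads
$$\xi_{p,n}=\xi_p-\frac{F_n(\xi_p)-p}{f(\xi_p)}+R_n .$$
Kiefer \cite{kiefer} found exactly how large $R_n$ can be.

\medskip
\textbf{Theorem 1.1.} {\it Let the $X_n$ be i.i.d., with $f(\xi_p)>0$ and $f'$ bounded near $\xi_p$. Then with probability 1,
$$\limsup_{n\to\infty}\frac{n|R_n|}{n^{1/4}(\log\log n)^{3/4}}=\frac{2^{5/4}3^{-3/4}\{p(1-p)\}^{1/4}}{f(\xi_p)}.$$}

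Much of the later work seeks upper bounds for $R_n$ under dependence. For $\varphi$-mixing sequences see Sen \cite{sen}, and Babu and Singh \cite{babu}, who reached Kiefer's order for stationary sequences with $\sum\varphi^{1/2}(n)<\infty$. For linear processes see Wu \cite{wu} and Kulik \cite{kulik}. Yang, Hu and Wang \cite{yang}, whose paper is our starting point, do not assume stationarity. They obtain $R_n=O(n^{-3/4}\log n)$ a.s.\ when $\varphi(n)=O(n^{-3})$ and there are no ties, and $O(n^{-1/2}(\log n)^{1/2})$ when $\sum\varphi^{1/2}(n)<\infty$ and ties are allowed.

These results describe the representation at its worst. We ask how accurate it is at its best. When a quantile, such as a Value-at-Risk, is updated as the data arrive, one replaces the whole path $k(\xi_{p,k}-\xi_p)$, $k\le n$, by a path of partial sums. The error is then $\max_{k\le n}k|R_k|$. For i.i.d.\ data, Theorem 1.1 gives the upper envelope of this error. The lower envelope would be the analogue of Chung's law \cite{chung} for partial sums.

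Two related problems have been solved. First, for a uniform sample, the supremum of the remainder over all levels $p$ is asymptotically a function of the Kolmogorov distance (Deheuvels and Mason \cite{dm}; see Ahidar-Coutrix \cite{ahidar} for recent work on directional quantiles). Both of its envelopes follow from this reduction, which is not available at a fixed level. Second, for partial sums and their inverses, the pointwise remainder is modelled by iterated Brownian motion. Its running maximum has lower envelope of order $n^{1/4}(\log\log n)^{-3/4}$, by Hu, Pierre-Loti-Viaud and Shi \cite{hu} and Khoshnevisan and Lewis \cite{kl}. We know of no Chung-type law for the remainder of a sample quantile at a fixed level, even for i.i.d.\ data.

We recall the mixing condition. Put $\mathcal F_j^k=\sigma(X_i,j\le i\le k)$ and
$$\varphi(n)=\sup\{|P(B|A)-P(B)|:\ k\ge1,\ A\in\mathcal F_1^k,\ P(A)>0,\ B\in\mathcal F_{k+n}^\infty\}.$$

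\textbf{Definition 1.1.} {\it The sequence $\{X_n\}$ is $\varphi$-mixing if $\varphi(n)\to0$.}

\medskip
We prove a Chung-type law for stationary sequences with $\sum\varphi^{1/2}(n)<\infty$, under local regularity conditions that allow ties. The lower envelope has order
$$n^{1/4}(\log\log\log n)^{3/2}(\log\log n)^{-3/4},$$
which is larger than iterated Brownian motion suggests. The reason is that new observations keep arriving near $\xi_p$. The sample quantile moves through a set of points that changes with time, and the remainder stays small only if a two-parameter field stays small on the region that it sweeps.

This leads to the small ball problem for the Brownian sheet. Bass \cite{bass} and Talagrand \cite{talagrand} proved the two bounds which show that its small ball exponent has order $\eps^{-2}\log^3(1/\eps)$. To identify the constant in our law we need the ratio of these two quantities to converge. We have not found this in the literature, and we prove it in Theorem 2.1. The proof splits the sheet according to the shapes of rectangles, as is usual in this problem \cite{talagrand}, and then compares different scales. For one-parameter processes, such constants were obtained by subadditivity, for example by Li and Linde \cite{ll}.

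Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the theorems. The letters $C,c$ denote positive constants that may change from line to line. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c\le a/b\le C$. The symbol $\|\cdot\|$ is the supremum norm on $[0,1]$ or on $[0,1]^2$, and $\osc_Tg=\sup_Tg-\inf_Tg$.

\section{Main results}

Let $K(t,x)$, $t\ge0$, $x\in\mathbb R$, be a two-sided Brownian sheet. That is, $K(t,x)$ and $K(t,-x)$, $x\ge0$, are independent standard sheets. Let $W$ be a standard Wiener process independent of $K$. Put
$$\psi(\eps)=-\log P(\|K\|\le\eps),\qquad Z(t)=K\Big(t,\frac{W(t)}t\Big),\qquad Z^*=\sup_{0<t\le1}|Z(t)|.$$

\textbf{Theorem 2.1.} {\it The limit
$$\kappa=\lim_{\eps\downarrow0}\frac{\eps^2\psi(\eps)}{\log^3(1/\eps)}$$
exists, and $0<\kappa<\infty$.}

\medskip
\textbf{Theorem 2.2.} {\it As $\eps\downarrow0$,
$$\log P(Z^*\le\eps)\sim-2(\pi\kappa)^{2/3}\eps^{-4/3}\log^2(1/\eps).$$}

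For the observations we use three assumptions.

\begin{itemize}
\item[(A1)] $\{X_n\}$ is strictly stationary and $\sum_{n\ge1}\varphi^{1/2}(n)<\infty$.
\item[(A2)] Near $\xi_p$, $F$ has a density $f$ with a bounded derivative, and $f(\xi_p)>0$.
\item[(A3)] There are $\nu\in(0,1]$ and numbers $\vartheta_k\ge0$ such that, as $h\downarrow0$,
$$P(X_1\in B,\ X_{1+k}\in B')=\vartheta_kP(X_1\in B\cap B')+O(h^{1+\nu}),$$
uniformly in $k\ge1$ and in intervals $B,B'\subset[\xi_p-h,\xi_p+h]$.
\end{itemize}

The number $\vartheta_k$ is the rate of ties at lag $k$ near $\xi_p$. Taking $B=B'=[\xi_p-h,\xi_p+h]$ shows that $\vartheta_k\le\varphi(k)$. Define
$$v=1+2\sum_{k\ge1}\vartheta_k,\qquad \sigma^2=\lim_{n\to\infty}n\operatorname{Var}F_n(\xi_p).$$
Lemma 3.4 shows that $\sigma>0$ automatically.

Assumption (A3) holds with $v=1$ if the pairs $(X_1,X_{1+k})$ have uniformly bounded densities in a fixed neighborhood of $(\xi_p,\xi_p)$. In particular, i.i.d.\ data need only (A2), and then $v=1$ and $\sigma^2=p(1-p)$. For an example with ties, let each observation repeat the previous one with probability $a<1$, and otherwise be drawn afresh from $F$. Then $\vartheta_k=a^k$, $v=(1+a)/(1-a)$ and $\sigma^2=vp(1-p)$.

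Put
$$T_n=\frac{f(\xi_p)}{(v\sigma)^{1/2}n^{1/4}}\max_{n^{1/5}\le k\le n}k|R_k|.$$
The smallest values of $k$ are left out because we assume nothing about the tails of $F$.

\medskip
\textbf{Theorem 2.3.} {\it Assume {\rm(A1)--(A3)}. Then $T_n\to Z^*$ in distribution. Moreover, there is $\gamma>0$ such that
$$\log P(T_n\le\eps_n)\sim-2(\pi\kappa)^{2/3}\eps_n^{-4/3}\log^2(1/\eps_n)$$
whenever $\eps_n\to0$ and $\eps_n\ge n^{-\gamma}$.}

\medskip
\textbf{Theorem 2.4.} {\it Assume {\rm(A1)--(A3)}. Then with probability 1,
\begin{equation}\label{chung}
\liminf_{n\to\infty}\frac{(\log\log n)^{3/4}}{n^{1/4}(\log\log\log n)^{3/2}}\max_{1\le k\le n}k|R_k|=\Big(\frac98\Big)^{3/4}\frac{(\pi\kappa v\sigma)^{1/2}}{f(\xi_p)}.
\end{equation}}

\section{Preliminary lemmas}

The first two lemmas collect known results. In Lemma 3.1(i) and (ii), each process has continuous paths on a compact metric space.

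\medskip
\textbf{Lemma 3.1.} {\it
{\rm(i)} (Anderson \cite{anderson}) If $G$ is a centered Gaussian process and $G'$ is independent of $G$, possibly nonrandom, then $P(\sup|G+G'|\le\eps)\le P(\sup|G|\le\eps)$.

{\rm(ii)} (Royen \cite{royen}) If $G_1,G_2,\dots$ are centered and jointly Gaussian processes, then
$$P(\sup|G_j|\le\eps_j\ \text{for all }j)\ge\prod_jP(\sup|G_j|\le\eps_j).$$

{\rm(iii)} (Chung \cite{chung}, Feller \cite{feller}) As $\eps\downarrow0$,
$$\log P(\|W\|\le\eps)\sim-\frac{\pi^2}{8\eps^2},\qquad \log P(\osc_{[0,1]}W\le\eps)\sim-\frac{\pi^2}{2\eps^2}.$$

{\rm(iv)} (Bass \cite{bass}, Talagrand \cite{talagrand}) $\psi(\eps)\asymp\eps^{-2}\log^3(1/\eps)$ for $0<\eps\le1/2$.}

\medskip
Since $\|W\|$ and $\|K\|$ have Gaussian tails, it follows that for all $s>0$,
\begin{equation}\label{crude}
-\log P(\|W\|\le s)\le Cs^{-2},\qquad \psi(s)\le Cs^{-2}\log^3(2+1/s).
\end{equation}
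By (iii) and Laplace's method, as $\theta\to\infty$,
\begin{equation}\label{laplace}
-\log E\exp(-\theta\osc_{[0,1]}W)\sim\min_{s>0}\Big(\theta s+\frac{\pi^2}{2s^2}\Big)=\frac32(\pi\theta)^{2/3}.
\end{equation}

\textbf{Lemma 3.2.} {\it (Zaitsev \cite{zaitsev}, in the coupling form given by Strassen's theorem) Let $\zeta_1,\dots,\zeta_m$ be independent centered vectors in $\mathbb R^d$ with Euclidean norms $|\zeta_j|\le\tau$. For each $s>0$, their sum can be coupled with a centered Gaussian vector $G$ of the same covariance so that
$$P\Big(\Big|\sum_j\zeta_j-G\Big|>s\Big)\le Cd^{5/2}\exp\{-cs/(d^{5/2}\tau)\},$$
where $C$ and $c$ are absolute constants.}

\medskip
The next lemma says that a sheet is almost as unlikely to be small on a curve that often crosses a strip as on a full rectangle. Fix $\tau,h>0$ and call $[i\tau,(i+1)\tau]$, $i\ge1$, the $i$th \emph{slot}. A set $\Gamma\subset[0,\infty)\times[0,h]$ \emph{crosses} in a slot if for every $x\in[0,h]$ there is a $t$ in that slot with $(t,x)\in\Gamma$.

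\medskip
\textbf{Lemma 3.3.} {\it Let $\Gamma$ be a nonrandom compact set that crosses in $N\ge1$ slots. Let $\eps>0$ and $0<\alpha<1$, and suppose that $b=P(\sqrt{\tau h}\,\|K\|>\alpha\eps)\le1/2$. Then
$$P\Big(\sup_\Gamma|K|\le\eps\Big)\le2^Nb^{\alpha N}+4^N\exp\Big\{-\psi\Big(\frac{(1+3\alpha)\eps}{\sqrt{(1-\alpha)N\tau h}}\Big)\Big\}.$$}

\textbf{Proof.} Call slot $i$ bad if $|K(t,x)-K(i\tau,x)|>\alpha\eps$ for some $t$ in the slot and some $x\in[0,h]$. Slots are bad independently, with probability $b$. So the probability that at least $\alpha N$ of the crossing slots are bad is at most $2^Nb^{\alpha N}$.

Suppose that fewer are bad and that $\sup_\Gamma|K|\le\eps$. Then there are $m=\lceil(1-\alpha)N\rceil$ crossing slots $i_1<\dots<i_m$ such that
\begin{equation}\label{lines}
|K(i_j\tau,x)|\le(1+\alpha)\eps,\qquad j\le m,\quad 0\le x\le h.
\end{equation}
There are at most $2^N$ choices of these slots. Fix one. The numbers $i_j-j$ are nonnegative and nondecreasing. Hence $\{K(i_j\tau,x)\}$ has the law of $\{K(j\tau,x)+K'((i_j-j)\tau,x)\}$, where $K'$ is an independent sheet. By Lemma 3.1(i), the probability of (\ref{lines}) is at most its value $P_0$ for $i_j=j$.

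The difference between $K$ and its linear interpolation in $t$ at $0,\tau,\dots,m\tau$ is independent of the interpolation. Its $m$ pieces are independent, and each is bounded by $2\alpha\eps$ for $0\le x\le h$ with probability at least $1-b\ge1/2$. Therefore
$$2^{-m}P_0\le P\Big(\sup_{[0,m\tau]\times[0,h]}|K|\le(1+3\alpha)\eps\Big).$$
Scaling finishes the proof. $\Box$

\medskip
We turn to the observations. Since $\varphi$ is nonincreasing, (A1) implies $\varphi(n)=O(n^{-2})$.

\medskip
\textbf{Lemma 3.4.} {\it Assume {\rm(A1)} and {\rm(A2)}. Then $\sigma>0$. Moreover, for every interval $B$ with $h=P(X_1\in B)$, all $r\ge1$ and all $t>0$,
\begin{equation}\label{expo}
P\Big(\Big|\sum_{i=1}^r\{I(X_i\in B)-h\}\Big|>t(1+\sqrt{rh})\Big)\le Ce^{-ct},
\end{equation}
where $C$ and $c$ depend only on $\varphi$.}

\textbf{Proof.} The first claim follows from a classical eigenvalue argument; compare Hal\'asz \cite{halasz}. Extend the sequence to a two-sided stationary one. Put $Y_i=p-I(X_i\le\xi_p)$ and $g_i=\sum_{k>i}E(Y_k|\mathcal F_{-\infty}^i)$. Then $|g_i|\le\sum\varphi(k)$, and the variables $Y_i+g_i-g_{i-1}$ are stationary martingale differences with variance $\sigma^2$. If $\sigma=0$, then $g_0-g_n=Y_1+\dots+Y_n\equiv np\pmod1$, so
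$$E\exp\{2\pi\mathrm i(g_0-g_n)\}=\exp(2\pi\mathrm inp).$$
The left side converges because the shift is mixing. The right side does not converge, because $0<p<1$. Hence $\sigma>0$.

For (\ref{expo}), assume $h>0$ and cut $\{1,\dots,r\}$ into $m\le1+rh$ blocks of length at most $\lceil1/h\rceil$. We have $|P(X_i\in B|\mathcal F_1^j)-h|\le\varphi(i-j)$ for $i>j$. So, given $\mathcal F_1^j$, the expected number of visits to $B$ at times $i\ge j$ in any one block is at most $c_1=3+\sum\varphi(k)$. Let $V$ be the number of visits in a block. Expanding $V^l$ over ordered indices and conditioning successively gives $E(V^l|\text{earlier blocks})\le l!\,c_1^l$.

Consider the Doob martingale of the sum in (\ref{expo}) along the ends of the blocks. Its difference $d$ over a block satisfies $|d|\le V+2+2\sum\varphi(k)$. Therefore $E(e^{sd}|\text{earlier blocks})\le e^{Cs^2}$ for $|s|\le c$. Take $s=\pm c/\sqrt m$ and apply Markov's inequality. $\Box$

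\medskip
By (A2), there is $u_0>0$ such that $x(u)=F^{-1}(p+u)$ is continuous and strictly increasing on $[-u_0,u_0]$, with $x(u)=\xi_p+u/f(\xi_p)+O(u^2)$. For $0\le j<k$ and $|u|\le u_0$, put
\begin{align*}
S_{j,k}&=\sum_{j<i\le k}\{p-I(X_i\le\xi_p)\},\qquad u_{j,k}=\frac{S_{j,k}}{k-j},\\
G_{j,k}(u)&=\sum_{j<i\le k}\{g_u(X_i)-u\},\qquad g_u(y)=I(y\le x(u))-I(y\le\xi_p).
\end{align*}
Let $\rho_{j,k}$ be $(k-j)f(\xi_p)$ times the Bahadur remainder of the sample $X_{j+1},\dots,X_k$. Thus $\rho_{0,k}=kf(\xi_p)R_k$. For $L\ge1$, let $\mathcal E_n(L)$ be the event that
$$|S_{j,k}|\le L\sqrt{k-j},\qquad |G_{j,k}(u)-G_{j,k}(u')|\le L\big(1+\sqrt{(k-j)|u-u'|}\big)$$
for all $0\le j<k\le n$ and all $u,u'\in[-u_0,u_0]$.

\medskip
\textbf{Lemma 3.5.} {\it Assume {\rm(A1)} and {\rm(A2)}. Then $P(\mathcal E_n(L)^c)\le Cn^4e^{-cL}$. There is a constant $C_0$ such that on $\mathcal E_n(L)$, whenever $0\le j<k\le n$ and $k-j\ge C_0L^2$,
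\begin{align}
|\rho_{j,k}+G_{j,k}(u_{j,k})|&\le CL^2n^{1/8},\label{r1}\\
|\rho_{j,k}|&\le CL^2(k-j)^{1/4},\label{r2}\\
|\rho_{0,k}-\rho_{j,k}|&\le CL^2(j^{1/4}+n^{1/8}).\label{r3}
\end{align}}

\textbf{Proof.} Apply (\ref{expo}) to all $j,k$ and to all $u,u'$ in a grid of $O(n)$ points with mesh at most $1/n$. The function $G_{j,k}(u)+(k-j)u$ is nondecreasing, which extends the bounds to all $u,u'$. This proves the first claim.

Now work on $\mathcal E_n(L)$. Write $r=k-j$, $S=S_{j,k}$ and $G=G_{j,k}$. Then
$$\Delta(u):=\sum_{j<i\le k}I(X_i\le x(u))-rp=ru-S+G(u).$$
Take $C_0>1$ so large that $4L/\sqrt r\le u_0$. For $|u|\le4L/\sqrt r$ we have $|G(u)|\le3L^{3/2}r^{1/4}<3L\sqrt r$. So $\Delta$ changes sign on this interval, and the sample quantile equals $x(\hat u)$ with $|\hat u|\le4L/\sqrt r$. The jumps of $\Delta$ are at most $L$, so $|\Delta(\hat u)|\le L$. Consequently
$$\rho_{j,k}=r\hat u-S+O(L^2)=-G(\hat u)+O(L^2),\qquad r|\hat u-u_{j,k}|\le4L^{3/2}r^{1/4}.$$
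These give (\ref{r1}) and (\ref{r2}). For (\ref{r3}), let $j\ge1$ and write
$$G_{0,k}(u_{0,k})-G_{j,k}(u_{j,k})=G_{0,j}(u_{0,k})+\{G_{j,k}(u_{0,k})-G_{j,k}(u_{j,k})\}.$$
Here $j|u_{0,k}|\le L\sqrt j$ and $(k-j)|u_{0,k}-u_{j,k}|=|S_{0,j}-ju_{0,k}|\le2L\sqrt j$. So the right side is $O(L^{3/2}j^{1/4})$, and (\ref{r3}) follows from (\ref{r1}). $\Box$

\medskip
The last lemma uses blocking and coupling in the manner of Berkes and Philipp \cite{bp}.

\medskip
\textbf{Lemma 3.6.} {\it Assume {\rm(A1)--(A3)}. There is $\gamma_0>0$ such that, for each large $n$, the variables $T_n$ and $Z^*$ can be coupled with
$$P(|T_n-Z^*|>n^{-\gamma_0})\le\exp(-n^{\gamma_0}).$$}

\textbf{Proof.} Let $L=\lfloor n^\theta\rfloor$. Call an event \emph{negligible} if its probability is $O(n^Ce^{-cL})$. Call a quantity \emph{small} if it is $O(L^Cn^{-c})$, with exponents that do not depend on $\theta$. Only finitely many such bounds occur below. We fix $\theta\in(0,1/100)$ so small that each of them is $o(L^{-4})$. The complement of $\mathcal E_n(L)$ is negligible.

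For $(t,x)\in Q=[0,1]\times[-L^8,L^8]$ define
$$W_n(t)=\frac{S_{0,\lfloor nt\rfloor}}{\sigma\sqrt n},\qquad K_n(t,x)=-\frac{G_{0,\lfloor nt\rfloor}(\sigma x/\sqrt n)}{(v\sigma)^{1/2}n^{1/4}},$$
where empty sums are zero. Let $\Xi_n$ be the vector of the values of $W_n$ and $K_n$ on the grid of mesh $L^{-18}$. Let $\Xi$ be the corresponding vector for $W$ and $K$. Their dimension is $d=O(L^{44})$.

\emph{Step 1: independent blocks.} Cut $\{1,\dots,n\}$ at the points $\lfloor jn/m\rfloor$, where $m=L^{18}\lfloor n^{1/10}\rfloor$. The cuts include $\lfloor nt\rfloor$ for every grid time $t$. Delete the last $\lfloor\sqrt n\rfloor$ indices of each segment, and let $\zeta_1,\dots,\zeta_m$ be the contributions of the remaining blocks to $\Xi_n$.

On $\mathcal E_n(L)$, a deleted piece contributes $O(L^5n^{-1/4})$ to each coordinate, so $|\Xi_n-\sum\zeta_j|$ is small. On the same event, each coordinate of $\zeta_j$ is $O(L^5n^{-1/20})$. Thus $|\zeta_j|\le\tau$ outside a negligible event, for some small nonrandom $\tau$.

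By successive maximal couplings, there are independent $\zeta_j^*$ with the laws of the $\zeta_j$ such that, given the past, $\zeta_j^*\ne\zeta_j$ has probability at most $\varphi(\lfloor\sqrt n\rfloor)$. The probability of $L$ or more mismatches is at most $\{m\varphi(\lfloor\sqrt n\rfloor)\}^L\le e^{-L}$. Hence $|\sum\zeta_j-\sum\zeta_j^*|\le2L\tau$ outside a negligible event.

\emph{Step 2: covariances.} Let $|u|,|u'|\le h=\sigma L^8/\sqrt n$. Put $c(u,u')=\min(|u|,|u'|)$ if $uu'>0$, and $c(u,u')=0$ otherwise. By (A3), the mixing condition and $\vartheta_k\le\varphi(k)$,
$$\big|\operatorname{Cov}(g_u(X_1),g_{u'}(X_{1+k}))-\vartheta_kc(u,u')\big|\le C\min\{h^{1+\nu},h\varphi(k)\}\le Ch^{1+\nu/2}\varphi^{1/2}(k).$$
So for a block of length $b$,
\begin{align*}
b^{-1}\operatorname{Cov}(G_{0,b}(u),G_{0,b}(u'))&=v\,c(u,u')+O(h^{1+\nu/2}+hb^{-1/2}),\\
b^{-1}\operatorname{Var}S_{0,b}&=\sigma^2+O(b^{-1/2}).
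\end{align*}
To bound $\operatorname{Cov}(g_u(X_i),S_{0,b})$, separate the terms of $S_{0,b}$ within distance $l=\lceil h^{-2/3}\rceil$ of $i$ from the rest. By (\ref{expo}), the sum of the near terms has $L^{12}$ norm $O(\sqrt l)$. By H\"older's inequality they contribute $O(h^{11/12}\sqrt l)$. The other terms contribute $O(\sum_{k>l}\varphi(k))=O(1/l)$. Hence
$$b^{-1}\operatorname{Cov}(G_{0,b}(u),S_{0,b})=O(h^{7/12}).$$
The numbers $n^{1/2}h^{1+\nu/2}$ and $n^{1/4}h^{7/12}$ are small. So are $b^{-1/2}$ and the proportion of deleted indices. Therefore the covariance matrices of $\sum\zeta_j^*$ and $\Xi$ differ by a small amount, both entrywise and in operator norm.

\emph{Step 3: Gaussian coupling.} Replace $\zeta_j^*$ by $\zeta_j^*I(|\zeta_j^*|\le\tau)$ and center it. Since $|\zeta_j^*|\le n^C$ always, the centering terms and the changes in covariance are $O(n^Ce^{-cL})$. Apply Lemma 3.2 with $s=Ld^{5/2}\tau$, which is small.

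Gaussian vectors with covariances $\Sigma$ and $\Sigma'$ can be realized as $\Sigma^{1/2}g$ and $\Sigma'^{1/2}g$, with $g$ standard normal in $\mathbb R^d$. We have $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$, and $|g|>L\sqrt d$ is negligible. Joining these couplings, we obtain $(W,K)$ such that $|\Xi_n-\Xi|\le L^{-4}$ outside a negligible event.

\emph{Step 4: the remainder.} Standard Gaussian estimates for increments show that the following hold outside a negligible event:
\begin{itemize}
\item the increment of $W$ over any subinterval of $[0,1]$ of length $a$ is at most $L(\sqrt a+n^{-1/4})$ in absolute value;
\item the same bound holds for the increment of $K$ over any rectangle in $Q$ of area $a$.
\end{itemize}
Together with $\mathcal E_n(L)$, this shows that $W,K,W_n,K_n$ all oscillate by $O(L^{-4})$ on each grid cell. So
$$\|W_n-W\|+\sup_Q|K_n-K|=O(L^{-4}).$$
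For $t\ge L^{-12}$, both $W_n(t)/t$ and $W(t)/t$ are $O(L^7)$. Hence
$$|K_n(t,W_n(t)/t)-Z(t)|\le CL^{-4}+L\big(\|W_n-W\|^{1/2}+n^{-1/4}\big)=O(1/L).$$
By (\ref{r1}), at $t=k/n$ the first term on the left differs from $(v\sigma)^{-1/2}n^{-1/4}\rho_{0,k}$ by a small amount. The oscillation of $Z$ over subintervals of $[L^{-12},1]$ of length $1/n$ is also small.

It remains to treat $t\le L^{-12}$. By (\ref{r2}), $n^{-1/4}|\rho_{0,k}|=O(1/L)$ for $n^{1/5}\le k\le nL^{-12}$. On the Gaussian side, $Z(a\,\cdot)$ has the law of $a^{1/4}Z(\cdot)$. The variable $\sup_{[1/2,1]}|Z|$ is stochastically at most
$$(2\|W\|)^{1/2}\sup_{[0,1]\times[-1,1]}|K|,$$
which has a finite exponential moment. Summing over dyadic intervals and using convexity, we see that $Z^*$ has a finite exponential moment too. By scaling, $\sup_{t\le L^{-12}}|Z(t)|\le L^{-2}$ outside a negligible event.

Thus $|T_n-Z^*|=O(1/L)$ outside a negligible event. Take $\gamma_0=\theta/2$. $\Box$

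\section{Proofs of main results}

\textbf{Proof of Theorem 2.1.} We work on $[0,1]^2$. Let $\mathsf A_a$ be linear interpolation in $t$ at the points $i/a$, and let $\mathsf B_b$ be linear interpolation in $x$ at the points $i/b$. These operators commute and are contractions for $\|\cdot\|$. On the Cameron--Martin space of $K$ they are orthogonal projections, since they average the mixed derivative. Projections with orthogonal ranges give independent components of $K$.

The process $\Pi=(1-\mathsf A_1)(1-\mathsf B_1)K$ is independent of $K-\Pi$. So Lemma 3.1(i) gives
\begin{equation}\label{pillow}
P(\|\Pi\|\le\delta)\ge e^{-\psi(\delta)}.
\end{equation}
The process $(1-\mathsf A_a)(1-\mathsf B_b)K$ consists of $ab$ independent copies of $(ab)^{-1/2}\Pi$, one rescaled to each cell of the grid.

Fix $0<\delta<1/2$ and put $q=\lceil\delta^{-2}\rceil$. For integers $J,M\ge1$ let
$$D=Mq^J,\qquad a_j=q^j,\qquad b_j=D/a_j\qquad(0\le j\le J).$$
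The $a_j\times b_j$ grids have different shapes, but each has $D$ cells. Decompose $K$ into independent components:
\begin{equation}\label{decomp}
K=\mathsf A_1K+\sum_{j=0}^{J-1}(U_j+V_j)+(1-\mathsf A_{a_J})K,
\end{equation}
where
$$U_j=(\mathsf A_{a_{j+1}}-\mathsf A_{a_j})(1-\mathsf B_{b_j})K,\qquad V_j=(\mathsf A_{a_{j+1}}-\mathsf A_{a_j})\mathsf B_{b_j}K.$$
(Interpolations in the same variable are used only on nested grids, and commutation is meant only for these.)

Since $U_j=\mathsf A_{a_{j+1}}(1-\mathsf A_{a_j})(1-\mathsf B_{b_j})K$, (\ref{pillow}) gives
$$P(\|U_j\|\le\delta D^{-1/2})\ge e^{-D\psi(\delta)}.$$

For $V_j$, consider the $a_{j+1}$ independent random walks
$$l\mapsto K\Big(\frac i{a_{j+1}},\frac l{b_j}\Big)-K\Big(\frac{i-1}{a_{j+1}},\frac l{b_j}\Big),\qquad 0\le l\le b_j.$$
Together they have $qD$ steps, each of variance $1/(qD)$. The norm $\|V_j\|$ is at most $2q$ times the largest absolute value of these walks. We require them to stay within $\delta^2D^{-1/2}/(2q)$ of zero, which is $\delta^2/(2\sqrt q)$ standard deviations of one step. If a walk is in this interval, it is still there after its next step with conditional probability at least $cq^{-3/2}$. Hence, with an absolute constant $C$,
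$$P(\|V_j\|\le\delta^2D^{-1/2})\ge e^{-CDq\log q}.$$

The first term of (\ref{decomp}) is $tK(1,x)$. The last term consists of $q^J$ independent copies of $q^{-J/2}(1-\mathsf A_1)K$. By (\ref{crude}) and Lemma 3.1(i), both terms have norm at most $\delta D^{-1/2}$ with probability at least $\exp(-C_{M,\delta}D)$, where $C_{M,\delta}$ does not depend on $J$.

Put $\eps_{J,M}=(J+2)(\delta+\delta^2)D^{-1/2}$. Multiplying the probabilities, we get
\begin{equation}\label{renorm}
\psi(\eps_{J,M})\le JD\{\psi(\delta)+Cq\log q\}+C_{M,\delta}D.
\end{equation}
Fix $M_0$, restrict $M$ to $M_0\le M\le qM_0$, and let $J\to\infty$. Then
$$\log(1/\eps_{J,M})\sim\tfrac12J\log q\ge J\log(1/\delta).$$
Since $\eps_{J,qM_0}\le\eps_{J+1,M_0}$, every small $\eps$ lies in $[\eps_{J,M},(1+1/M_0)\eps_{J,M}]$ for one of these pairs. Use (\ref{renorm}) and the monotonicity of $\psi$, and then let $M_0\to\infty$. This gives
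$$\limsup_{\eps\downarrow0}\frac{\eps^2\psi(\eps)}{\log^3(1/\eps)}\le(1+\delta)^2\Big\{\frac{\delta^2\psi(\delta)}{\log^3(1/\delta)}+\frac C{\log^2(1/\delta)}\Big\}.$$
Taking the lower limit as $\delta\downarrow0$ shows that $\kappa$ exists. It is positive and finite by Lemma 3.1(iv). $\Box$

\medskip
\textbf{Proof of Theorem 2.2.} Put
$$\ell=\log(1/\eps),\qquad \lambda=\kappa\eps^{-2}(2\ell/3)^3.$$
Since $\frac92(8/27)^{2/3}=2$, the claim is that
\begin{equation}\label{goal}
-\log P(Z^*\le\eps)\sim\tfrac92(\pi\lambda)^{2/3}.
\end{equation}

\emph{Lower bound for the probability.} Fix $\theta,\eta\in(0,1)$. Put $s_j=\theta^j$, $r=\frac12(\pi^2/\lambda)^{1/3}$ and $x_j=rs_j^{-2/3}$. For each $j\ge1$ consider four events, each required for all $t\in[s_j,s_{j-1}]$ and $|x|\le x_j$:
\begin{align*}
&\text{(a) }\ |W(s_j)|\le\eta rs_j^{1/3},&&\text{(b) }\ |W(t)-W(s_j)|\le(1-\eta)rs_j^{1/3},\\
&\text{(c) }\ |K(s_j,x)|\le\eta\eps,&&\text{(d) }\ |K(t,x)-K(s_j,x)|\le(1-\eta)\eps.
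\end{align*}
Events (a) and (b) give $|W(t)/t|\le x_j$ on $[s_j,s_{j-1}]$. So if all the events occur, then $Z^*\le\eps$. By Lemma 3.1(ii), $-\log P(Z^*\le\eps)$ is at most the sum of their costs, where the cost of an event is minus the logarithm of its probability.

Let $d_j=(s_{j-1}-s_j)s_j^{-2/3}=(\theta^{-1}-1)\theta^{j/3}$. Fix $j$ and let $\eps\downarrow0$. The costs of (a) and (c) are $O(\ell)$ and $O(r\eps^{-2})$, and both are $o(\lambda^{2/3})$. By Lemma 3.1(iii), the cost of (b) is asymptotic to
$$\frac{\pi^2d_j}{8(1-\eta)^2r^2}=\frac{d_j(\pi\lambda)^{2/3}}{2(1-\eta)^2}.$$
Since $\log(\sqrt r/\eps)\sim2\ell/3$, Theorem 2.1 shows that the cost of (d) is
$$2\psi\Big(\frac{(1-\eta)\eps}{\sqrt{rd_j}}\Big)\sim\frac{2\lambda rd_j}{(1-\eta)^2}=\frac{d_j(\pi\lambda)^{2/3}}{(1-\eta)^2}.$$
By (\ref{crude}), all four costs are at most $C_{\theta,\eta}\theta^{j/3}\lambda^{2/3}$, uniformly in $j$ and in small $\eps$. Dominated convergence gives
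$$\limsup_{\eps\downarrow0}\frac{-\log P(Z^*\le\eps)}{(\pi\lambda)^{2/3}}\le\frac3{2(1-\eta)^2}\sum_{j\ge1}d_j.$$
The right side tends to $9/2$ as $\eta\downarrow0$ and $\theta\uparrow1$.

\emph{Upper bound for the probability.} Fix $t_0,\eta\in(0,1)$ and put $Y(t)=W(t)/t$ for $t\in[t_0,1]$. Choose the scales
$$\tau=\ell\lambda^{-2/3},\qquad h=\ell^{-1/2}\lambda^{-1/3},\qquad H=\ell^4\lambda^{-1/3}.$$
Then $\lambda\tau h=\sqrt\ell$ and $\eps^2/(\tau h)\asymp\ell^{5/2}$.

Apply Lemma 3.3 with a small fixed $\alpha$ and with $N\ge N_0:=\eps^{-4/3}\ell^{-5}$. We have $b\le\exp(-c\ell^{5/2})$. The argument $s$ of $\psi$ satisfies $s^{-2}\asymp N\ell^{-5/2}$, so $\log(1/s)\ge(2/3-o(1))\ell$. Theorem 2.1 gives, uniformly in $N\ge N_0$,
$$\psi(s)\ge(1-o(1))\frac{1-\alpha}{(1+3\alpha)^2}N\sqrt\ell.$$
Hence, for small $\eps$, every compact $\Gamma$ that crosses in $N$ slots satisfies
\begin{equation}\label{cell}
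P\Big(\sup_\Gamma|K|\le\eps\Big)\le\exp\{-(1-\eta)(N-N_0)\sqrt\ell\}.
\end{equation}
This bound is trivially true for $N<N_0$ as well.

Condition on $W$. Suppose first that $\sup|Y|>2H$. There are two cases.
\begin{itemize}
\item If $|Y|\ge H$ throughout $[t_0,1]$, then $Z(t)$ is $K(t,\pm H)$ plus an independent process.
\item Otherwise $Y$ takes every value in $[H,2H]$ or every value in $[-2H,-H]$, and $Z(t)$ is $K(t_0,Y(t))$ plus an independent process.
\end{itemize}
In both cases, Lemma 3.1(i) and (iii) give
\begin{equation}\label{far}
P(Z^*\le\eps\,|\,W)\le C\exp(-cH\eps^{-2})\le C\exp(-c\ell\lambda^{2/3}),
\end{equation}
with constants depending on $t_0$.

Suppose now that $\sup|Y|\le2H$. Divide the $x$-axis into cells $[jh,(j+1)h]$. The path $Y$ meets $O(\ell^{9/2})$ of them. Let $N_j$ be the number of slots contained in $[t_0,1]$ during which $Y$ takes every value in cell $j$. If $j\ge0$ and $Y(t)$ is in cell $j$, then
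$$Z(t)=K(t,jh)+K_j(t,Y(t)-jh),\qquad K_j(t,x)=K(t,jh+x)-K(t,jh).$$
The sheet $K_j$ is independent of the restriction of $K$ to $x\le jh$. That restriction determines the first term, and also the values of $Z$ while $Y$ is in the cells below. Conditioning on it, we may drop the first term by Lemma 3.1(i) and apply (\ref{cell}) to $K_j$. Do this successively, starting with the outermost cell, and treat the negative cells by symmetry. We obtain
\begin{equation}\label{near}
P(Z^*\le\eps\,|\,W)\le\exp\Big\{-(1-\eta)\sqrt\ell\sum_jN_j+C\eps^{-4/3}\Big\}.
\end{equation}

Let $i$ run over the slots contained in $[t_0,1]$. Let $t_i$ be the right endpoint of slot $i$, and let $\osc_i$ denote oscillation over that slot. During slot $i$, the path $Y$ covers at least $h^{-1}\osc_iY-2$ cells. Also $\osc_iW\le t_i\osc_iY+2H\tau$, because $W(t)=tY(t)$. There are at most $1/\tau$ slots, so
$$\sqrt\ell\sum_jN_j\ge\lambda\tau\sum_i\frac{\osc_iW}{t_i}-2\lambda h-\frac{2\lambda H\tau}{t_0}.$$
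Each of $\lambda h$, $\lambda H\tau=\ell^5$ and $\eps^{-4/3}$ is $o(\lambda^{2/3})$. The variables $\osc_iW$ are independent copies of $\sqrt\tau\osc_{[0,1]}W$. Therefore (\ref{far}) and (\ref{near}) give
$$P(Z^*\le\eps)\le Ce^{-c\ell\lambda^{2/3}}+e^{o(\lambda^{2/3})}\prod_iE\exp\Big\{-\frac{(1-\eta)\lambda\tau^{3/2}}{t_i}\osc_{[0,1]}W\Big\}.$$
Since $\lambda\tau^{3/2}=\ell^{3/2}\to\infty$, (\ref{laplace}) applies uniformly in $i$. Also $\sum_i\tau t_i^{-2/3}\to3(1-t_0^{1/3})$. Thus
$$\liminf_{\eps\downarrow0}\frac{-\log P(Z^*\le\eps)}{(\pi\lambda)^{2/3}}\ge\frac92(1-\eta)^{2/3}(1-t_0^{1/3}).$$
Letting $\eta,t_0\downarrow0$ completes the proof of (\ref{goal}). $\Box$

\medskip
\textbf{Proof of Theorem 2.3.} Convergence in distribution follows from Lemma 3.6. The same lemma gives
$$P(Z^*\le\eps_n-n^{-\gamma_0})-e^{-n^{\gamma_0}}\le P(T_n\le\eps_n)\le P(Z^*\le\eps_n+n^{-\gamma_0})+e^{-n^{\gamma_0}}.$$
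Take $\gamma=\gamma_0/2$. Then $n^{-\gamma_0}=o(\eps_n)$ and $\eps_n^{-4/3}\log^2(1/\eps_n)=o(n^{\gamma_0})$. Now apply Theorem 2.2. $\Box$

\medskip
\textbf{Proof of Theorem 2.4.} Put
$$e_n=\Big(\frac98\Big)^{3/4}(\pi\kappa)^{1/2}\frac{(\log\log\log n)^{3/2}}{(\log\log n)^{3/4}},\qquad \beta_n=(v\sigma)^{1/2}n^{1/4}e_n,\qquad \rho_n^*=\max_{k\le n}|\rho_{0,k}|.$$
Then (\ref{chung}) says that $\liminf\rho_n^*/\beta_n=1$. Since $\log(1/e_n)\sim\frac34\log\log\log n$, Theorem 2.3 gives, for every $a>0$,
\begin{equation}\label{prob}
P(T_n\le ae_n)=(\log n)^{-a^{-4/3}+o(1)}.
\end{equation}

Let $a<1<\theta$ and $n_j=\lfloor\theta^j\rfloor$. The probabilities (\ref{prob}) are summable along $n_j$. So almost surely $\rho_{n_j}^*>a\beta_{n_j}$ for all large $j$. The sequence $\rho_n^*$ is nondecreasing, and $\beta_n$ is regularly varying with index $1/4$. Hence $\liminf\rho_n^*/\beta_n\ge a\theta^{-1/4}$. Letting $a,\theta\to1$ shows that the lower limit is at least 1.

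Now let $a>1$ and choose $s\in(1,a^{4/3})$. Put $n_j=\lfloor\exp(j^s)\rfloor$ and $m_j=3n_{j-1}$. Then $n_j/m_j$ grows faster than every power of $\log n_j$. Define
$$B_j=\Big\{\max_{n_j^{1/5}\le k\le n_j}|\rho_{m_j,m_j+k}|\le a\beta_{n_j}\Big\}.$$
By stationarity and (\ref{prob}), $P(B_j)=j^{-sa^{-4/3}+o(1)}$, so $\sum P(B_j)=\infty$. For large $j$, the event $B_j$ belongs to $\mathcal F_1^{2n_j}$, and
$$P\big(B_j\,\big|\,\mathcal F_1^{2n_{j-1}}\big)\ge P(B_j)-\varphi(n_{j-1}).$$
Since $\sum\varphi(n_j)<\infty$, L\'evy's conditional Borel--Cantelli lemma shows that almost surely infinitely many $B_j$ occur.

By Lemma 3.5, almost surely $\mathcal E_n(\log^2n)$ holds for all large $n$. So (\ref{r2}) gives $\rho_n^*=O(n^{1/4}\log^4n)$. Use this bound for $k<m_j+n_j^{1/5}$, and use (\ref{r3}) for the remaining $k\le n_j$. On $B_j$ we get
$$\rho_{n_j}^*\le a\beta_{n_j}+O\big((m_j^{1/4}+n_j^{1/8})\log^4n_j\big)=(a+o(1))\beta_{n_j}.$$
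Thus $\liminf\rho_n^*/\beta_n\le a$ almost surely. Letting $a\downarrow1$ proves (\ref{chung}). $\Box$

\begin{thebibliography}{99}
\small
\bibitem{ahidar} A. Ahidar-Coutrix, Bahadur--Kiefer theory for the sliced quantile process, arXiv:2612.23403 (2026).
\bibitem{anderson} T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170--176.
\bibitem{babu} G.J. Babu, K. Singh, On deviations between empirical and quantile processes for mixing random variables, J. Multivariate Anal. 8 (1978) 532--549.
\bibitem{bahadur} R.R. Bahadur, A note on quantiles in large samples, Ann. Math. Statist. 37 (1966) 577--580.
\bibitem{bass} R.F. Bass, Probability estimates for multiparameter Brownian processes, Ann. Probab. 16 (1988) 251--264.
\bibitem{bp} I. Berkes, W. Philipp, Approximation theorems for independent and weakly dependent random vectors, Ann. Probab. 7 (1979) 29--54.
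\bibitem{chung} K.L. Chung, On the maximum partial sums of sequences of independent random variables, Trans. Amer. Math. Soc. 64 (1948) 205--233.
\bibitem{dm} P. Deheuvels, D.M. Mason, Bahadur--Kiefer-type processes, Ann. Probab. 18 (1990) 669--697.
\bibitem{feller} W. Feller, The asymptotic distribution of the range of sums of independent random variables, Ann. Math. Statist. 22 (1951) 427--432.
\bibitem{halasz} G. Hal\'asz, Remarks on the remainder in Birkhoff's ergodic theorem, Acta Math. Acad. Sci. Hungar. 28 (1976) 389--395.
\bibitem{hu} Y. Hu, D. Pierre-Loti-Viaud, Z. Shi, Laws of the iterated logarithm for iterated Wiener processes, J. Theoret. Probab. 8 (1995) 303--319.
\bibitem{kl} D. Khoshnevisan, T.M. Lewis, Chung's law of the iterated logarithm for iterated Brownian motion, Ann. Inst. H. Poincar\'e Probab. Statist. 32 (1996) 349--359.
\bibitem{kiefer} J. Kiefer, On Bahadur's representation of sample quantiles, Ann. Math. Statist. 38 (1967) 1323--1342.
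\bibitem{kulik} R. Kulik, Bahadur--Kiefer theory for sample quantiles of weakly dependent linear processes, Bernoulli 13 (2007) 1071--1090.
\bibitem{ll} W.V. Li, W. Linde, Existence of small ball constants for fractional Brownian motions, C. R. Acad. Sci. Paris S\'er. I Math. 326 (1998) 1329--1334.
\bibitem{royen} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014) 139--145.
\bibitem{sen} P.K. Sen, On the Bahadur representation of sample quantiles for sequences of $\varphi$-mixing random variables, J. Multivariate Anal. 2 (1972) 77--95.
\bibitem{talagrand} M. Talagrand, The small ball problem for the Brownian sheet, Ann. Probab. 22 (1994) 1331--1354.
\bibitem{wu} W.B. Wu, On the Bahadur representation of sample quantiles for dependent sequences, Ann. Statist. 33 (2005) 1934--1963.
\bibitem{yang} W. Yang, S. Hu, X. Wang, The Bahadur representation for sample quantiles under dependent sequence, arXiv preprint (2019).
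\bibitem{zaitsev} A.Yu. Zaitsev, On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions, Probab. Theory Related Fields 74 (1987) 535--566.
\end{thebibliography}

\end{document}
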